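# Optimum Tree Placement by Medians: A Classification of Wiring Geometries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chatterjee, Wei, Mishchenko and Brayton place a tree optimally in the rectilinear plane with a two-pass algorithm (DP) that replaces each subtree by its median region. We ask in which geometries this works. We consider trees of arbitrary degree, with two-terminal wires of unit weight, in a fixed finite-dimensional normed space. DP is always optimum if and only if the space is an ℓ₁-sum of lines and regular hexagonal planes. We then ask how much must be remembered about a subtree elsewhere. For a polyhedral norm, the cost of a subtree with n wires is a piecewise linear function of its parent's position. The worst-case number of pieces is bounded, n^Θ(1) or 2^Θ(n), and we determine which case holds for every such norm. In the bounded case we give a linear time placement algorithm. Every plane with four or more wiring directions is in the exponential case.

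## 1. INTRODUCTION

Let T be a tree whose leaves are fixed pins. We wish to place its other nodes so that the total wire length is minimum. The DP algorithm of [4] solves the rectilinear problem by exploiting a strong property: seen from its parent, an entire subtree behaves like one fixed rectangle.

The proof in [4] treats the two axes separately, which suggests that separability is the reason for this property. It is not the only reason. We obtain three results for two-terminal wires of unit weight.

1. DP is also optimum for three wiring directions at 60°, where the cost does not separate. Apart from ℓ₁-sums of such planes and lines, it fails on some tree in every finite-dimensional normed space (Theorem 1).
2. For polyhedral norms, the cost function of a subtree has boundedly, polynomially or exponentially many linear pieces. The linear dependencies among the wiring directions decide which (Theorem 2).
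3. Whenever the number of pieces is bounded, trees can be placed optimally in linear time (Theorem 3).

Section 2 describes the geometries, and Section 3 gives the algorithms and theorems. Section 4 compares them with earlier work, and Section 5 applies them to particular routing architectures. The main proofs are in the appendix.

## 2. THE WIRING GEOMETRY

### 2.1 Norms

Let $X$ be a real normed space of finite dimension $d\ge1$, and let $K\subset X^*$ be the dual unit ball. Thus $\|x\|=\max_{z\in K}\langle z,x\rangle$. All asymptotic constants may depend on $X$.

$X$ is *polyhedral* if its unit ball is a polytope. The vertices of that polytope are the *wiring directions*, and we count $u$ and $-u$ as one direction. Each vertex $u$ gives a facet $F_u=\{z\in K:\langle z,u\rangle=1\}$, which is parallel to $u^\perp=\{z:\langle z,u\rangle=0\}$.

The *ℓ₁-sum* of several spaces is their product, normed by the sum of their norms.

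### 2.2 Blocks

For positive numbers $w=(w_0,\dots,w_m)$, let $X(w)$ be $\mathbb R^{m+1}/\mathbb R(1,\dots,1)$ with norm and dual ball

$$\|x\|=\min_t\sum_i w_i|x_i-t|,\qquad K=\Big\{z:\ \sum_i z_i=0,\ \ |z_i|\le w_i\Big\}.$$

A *block* is either the line $X(1,1)$, or a space $X(w)$ with $m\ge2$ in which each $w_i$ is less than the sum of the others. A block of the second kind has dimension $m$ and has $m+1$ wiring directions, related by $\sum w_iu_i=0$. The *hexagonal plane* is $X(1,1,1)$. Its unit ball is a regular hexagon.

We call $X$ *lean* if it is linearly isometric to an ℓ₁-sum of blocks. A lean space is *rational* if the blocks can be chosen with integer $w_i$. A polyhedral plane is lean exactly when it has at most three wiring directions.

## 3. THE TREE PLACEMENT PROBLEM

### 3.1 The Problem

A *tree* is either a pin $p\in X$, or a movable node with one or more trees as inputs. Every pin and node has one output wire, leading to its parent. The root's output wire is left open. The *size* of a tree is its number of wires. The problem is to place the nodes so as to minimize the total length of the wires other than the open one.

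The *profile* $h(y)$ of a tree is the minimum total length when the open wire is included and ends at $y$. Thus $h_p(y)=\|y-p\|$ for a pin, and for a node $v$,

$$\phi_v=\sum_{i\in\mathrm{input}(v)}h_i,\qquad h_v(y)=\min_x\big(\phi_v(x)+\|y-x\|\big).\tag{1}$$

Profiles are convex and 1-Lipschitz. The functions $h_v$ and $\phi_v$ have the same minimum and the same compact set of minimizers. We call a profile *conical* if

$$h(y)=\min h+\mathrm{dist}(y,M),\qquad M=\arg\min h.$$

### 3.2 The DP Algorithm

For a list $R$ of compact convex sets, let $\mathrm{med}(R)$ be the set of minimizers of $\sum_{A\in R}\mathrm{dist}(x,A)$. With this definition the algorithm of [4] makes sense in every normed space.

**Procedure 1** DP(T)

```
reg[p] ← {p} for each pin p
for each node v, bottom-up:
    R[v] ← (reg[i] : i ∈ input(v));  reg[v] ← med(R[v])
P[root] ← any point of reg[root]
for each other node v, top-down:
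    P[v] ← any point of med(R[v], {P[parent(v)]})
```

**Theorem 1.** *The following are equivalent for a finite-dimensional normed space $X$.*

1. *DP is optimum on every tree.*
2. *Every profile is conical.*
3. *$X$ is linearly isometric to an ℓ₁-sum of lines and hexagonal planes.*

*If these fail, there is a tree on which every run of DP is sub-optimal.*

In the hexagonal plane the regions are polygons, possibly degenerate, with sides along the wiring directions (Lemma 3). Six numbers describe each one.

*Example* 1: Write the hexagonal norm as $\max(|a|,|b|,|a+b|)$. Let $v$ have pins $(0,0),(4,0),(0,4)$. Its region is the triangle with these corners. Let the root have inputs $v$, $(8,2)$ and $(2,8)$. Its region is the triangle $a\ge2$, $b\ge2$, $a+b\le10$. DP may put the root at $(4,4)$ and then $v$ at $(2,2)$, for the optimum cost of 20.

**Remark.** As in [4], a pin may be replaced by a fixed region. In the spaces of Theorem 1, any product of intervals and such polygons is the region of a tree with two groups of three pins. An interval is the median of its ends. A polygon is the intersection, and hence the median, of two opposite equilateral triangles. Each triangle is the median of its corners, because in barycentric coordinates the sum of distances is proportional to $\sum_i(|b_i-1|+2|b_i|)$. We do not treat the semi-perimeter nets of [4] that join two movable nodes and a rectangle.

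### 3.3 The Size of a Profile

When a region is not enough, one can store the whole profile. For polyhedral $X$, let $N_X(n)$ be the largest number of linear pieces (distinct gradients) in the profile of a tree of size at most $n$.

**Theorem 2.** *Let $X$ be polyhedral.*

1. *If $X$ is lean and rational, then $N_X(n)=O(1)$.*
2. *If $X$ is lean but not rational, then $N_X(n)$ is $\Omega(\sqrt n)$ and $n^{O(1)}$.*
3. *If $X$ is not lean, then $N_X(n)=2^{\Theta(n)}$. The lower bound holds for trees whose degrees are bounded in terms of $X$.*

### 3.4 Asymptotic Run-time

We count arithmetic operations and comparisons. We use Zemel's result [18] that, in fixed dimension, a minimizer of $\sum_i\max_{j\in J_i}(\langle a_{ij},x\rangle+b_{ij})$ can be found in $O(\sum_i|J_i|)$ time.

**Theorem 3.** *In a fixed rational lean space, a tree of size $n$ can be placed optimally in $O(n)$ time. In the spaces of Theorem 1, DP itself can be implemented in $O(n)$ time.*

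PROOF. The problem separates over blocks, so consider one block with integer $w$. Let $D$ be the finite set of integer points of $K$. By Lemma 2, each profile has the form

$$h_v(y)=\max_{\zeta\in D}\big(\langle\zeta,y\rangle-g_v(\zeta)\big),$$

where $g_v$ is the convex conjugate of $h_v$. For a pin, $g_p(\zeta)=\langle\zeta,p\rangle$. For a node, (1) gives $g_v(\zeta)=\max_x(\langle\zeta,x\rangle-\phi_v(x))$ for $\zeta\in K$.

Compute the tables $g_v|_D$ bottom-up. A node with $k$ inputs needs $|D|$ calls to Zemel's algorithm, each taking $O(k)$ time. Place the root at a minimizer of $\phi_{\rm root}$. Place every other node, top-down, at a minimizer in (1) with $y$ the position of its parent. This takes one more call per node. For lines and hexagonal planes the tables describe the regions by Lemma 3, and this computation is DP. □

## 4. RELATED WORK

Passing sets of optimal positions up a tree goes back to parsimony methods in phylogenetics. Farris [7] used intervals, and Fitch [9] and Hartigan [10] used sets of discrete states. Sankoff and Rousseau [14] gave the general recursion for metric spaces. Fischer and Paterson [8] store profiles explicitly to place weighted rectilinear trees. The case of Theorem 1 in which $X$ is a sum of lines is therefore known; see also [4]. We know of no earlier classification of the norms for which these methods work.

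For polygonal norms, the shortest network with a given topology is found by linear programming [16, 17]. Maier, Ullmert and Hamacher [11] give finite sets of candidate positions for planar tree problems. The closest algorithms to Theorem 3 are the linear time algorithms of Brazil et al. [2] and Brazil and Zachariasen [3]. They cover all uniform orientation metrics and all polygonal norms, respectively, but treat Steiner topologies and rely on the angle structure of Steiner minimum trees. Theorem 3 covers fewer norms, but allows any degrees, any pattern of coinciding nodes and any fixed dimension. Choosing the topology is a different problem and is NP-hard.

Several tools are borrowed. Swanepoel [15] studies vertices of Steiner trees by adding subdifferentials and intersecting the sum with the dual ball. Our gadgets are built on that operation. Network flow duals have been used for single-node median problems in tropical geometry [6, 13]. Exponential behavior of general parametric linear programs is due to Murty [12], and the folding in Lemma 8 is in the spirit of Ben-Tal and Nemirovski [1]. Our task is to realize such a fold with unit wires, on a tree, in every polyhedral space that is not lean.

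## 5. APPLICATIONS

Placement-aware synthesis evaluates many candidate subtrees, so it benefits from short exact summaries. Table 1 shows when profiles provide them.

| geometry | space | DP optimum | pieces |
|---|---|---|---|
| rectilinear | sum of lines | yes | $O(1)$ |
| Y-architecture [5] | $X(1,1,1)$ | yes | $\le7$ |
| Y-architecture with a vertical axis | $X(1,1,1)$ plus a line | yes | $\le21$ |
| rectilinear plus one diagonal, costing $3/2$ per unit square | $X(2,2,3)$ | no | $O(1)$ |
| the same, costing $\sqrt2$ | $X(1,1,\sqrt2)$ | no | $n^{\Theta(1)}$ |
| rectilinear plus both diagonals | not lean | no | $2^{\Theta(n)}$ |
| maximum norm, $d=3$ | $X(1,1,1,1)$ | no | $O(1)$ |
| maximum norm, $d\ge4$ | not lean | no | $2^{\Theta(n)}$ |

**Table 1: Some wiring geometries.** The last row holds because a lean space has at most $3d/2$ directions.

## 6. CONCLUSIONS

A subtree always behaves like a region exactly when the space is built from lines and regular hexagonal planes. A bounded table of linear pieces suffices exactly in rational lean spaces.

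The lower bounds concern explicit profiles, and do not bound the running time of other methods. Whether octilinear trees of arbitrary degree can be placed in linear time is not settled here. Our counterexamples also use nodes with more than two inputs, so the classification for binary trees remains to be determined.

## Appendix: Proofs of Theorems 1 and 2

Until the proof of Theorem 1, $X$ is polyhedral. Faces are nonempty, and a polytope is a face of itself.

### A. Flows

A *flow* on a forest assigns a vector of $K$ to each wire, so that the output of each node is the sum of its inputs. The flows form a polytope $Z$. Let $z_p$ be the vector on the wire of pin $p$, and let $\mathrm{out}(z)$ be the sum of the vectors on the open wires.

The vectors $z_p$ determine the flow. Hence *every* linear function on $Z$ equals $\sum_p\langle z_p,p\rangle$ for some choice of pin positions.

**Lemma 1.** *The sum $\phi$ of the profiles of a forest satisfies*

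$$\phi(y)=\max_{z\in Z}\Big(\langle\mathrm{out}(z),y\rangle-\sum_p\langle z_p,p\rangle\Big),$$

*and $\partial\phi(y)$ is the set of outputs of the maximizing flows.*

PROOF. Write each wire length as $\max_{\zeta\in K}\langle\zeta,\text{head}-\text{tail}\rangle$. By LP duality, exchange these maxima with the minimum over node positions. The minimum is finite exactly when flow is conserved at each node, and the displayed terms remain. The second claim is the usual formula for the subdifferential of a maximum of affine functions. □

In particular, each gradient of a profile is the output of a vertex of $Z$. The conjugate of the profile of a tree is

$$g(\zeta)=\min\Big\{\sum_p\langle z_p,p\rangle:\ z\in Z,\ \mathrm{out}(z)=\zeta\Big\}.$$

It is finite on all of $K$, since $\zeta$ can be sent along a single path.

**Lemma 2.** *For a tree of size $n$ in a block $X(w)$, every coordinate of a vertex of $Z$ has the form $\sum_i k_iw_i$ with integers $|k_i|\le n$. If $w$ is integral, then $Z$ has integral vertices. This remains true after adding integer bounds on the coordinates of the output.*

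PROOF. Take $m+1$ copies of the tree, one for each coordinate. Identify the copies of each pin, and identify the free ends of the open wires. Conservation at a pin says that $\sum_i z_{p,i}=0$, and this propagates to every wire. So $Z$ is the polytope of circulations in this graph, with bounds $\pm w_i$ on the $n$ arcs of copy $i$.

At a vertex, the arcs strictly between their bounds contain no undirected cycle. Each such arc therefore lies in a cut whose other arcs are at their bounds. Its flow is a signed sum of those bounds. All the claims follow. □

**Lemma 3.** *In the line and the hexagonal plane every profile is conical, with*

$$M=\{x:\ \langle r,x\rangle\le g(r)-g(0)\text{ for each vertex } r\text{ of }K\}.$$

PROOF. The hexagon $K$ is the union of six triangles $\mathrm{conv}(0,r,r')$, where $r,r'$ are adjacent vertices. Each is cut out by integer coordinate bounds, such as $0\le z_0\le1$ and $-1\le z_1,z_2\le0$. Its only integer points are its corners.

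Let $\zeta$ lie in such a triangle. By Lemma 2, a flow attaining $g(\zeta)$ is a convex combination of flows whose outputs are corners. So $g(\zeta)$ is at least the affine interpolation of the corner values, and convexity gives equality. For the line, the same argument applies to the two halves of $K$.

Thus $g-g(0)$ is convex and positively homogeneous on $K$, and linear on each part. It is therefore the restriction of the support function of $M$. By the minimax theorem,

$$h(y)=-g(0)+\max_{\zeta\in K}\min_{x\in M}\langle\zeta,y-x\rangle=-g(0)+\mathrm{dist}(y,M).\qquad\square$$

### B. Gadgets

A *gadget* is a forest together with a face $G$ of its flow polytope. Its *range* is $\mathrm{out}(G)$. Let $\mathcal S$ be the family of all ranges. By Lemma 1, each range equals $\partial\phi(0)$ for suitable pin positions.

**Lemma 4.** *$\mathcal S$ contains $K$ and is closed under negation, Minkowski sum and taking faces. If $S\in\mathcal S$ meets a face $F$ of $K$, then $S\cap F\in\mathcal S$. Sizes add under sums, the intersection adds one wire, and the other operations add none.*

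PROOF. A single pin gives $K$. For negation use $-G$. For sums use the union of the forests and the product of the faces. The preimage in $G$ of a face of the range is a face of $G$.

For the intersection, join the trees under a new root. The new flow polytope is $Z'=\{z\in Z:\mathrm{out}(z)\in K\}$. Both $G\cap Z'$ and $Z'\cap\mathrm{out}^{-1}(F)$ are faces of $Z'$, and their intersection has range $S\cap F$. □

It follows that $\Lambda=\{\lambda:\{\lambda\}\in\mathcal S\}$ is a group containing all vertices of all ranges. Ranges may be translated by elements of $\Lambda$.

Call a nonzero vector *free* if it is parallel to a nondegenerate segment in $\mathcal S$. Call a subspace *free* if it is spanned by free vectors. The edges of $K$ show that $X^*$ is free. Adding segments and their negatives gives ranges inside a free subspace $L$ that cover any bounded part of $L$. Hence, for $S\in\mathcal S$ and a face $F$ of $K$,

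$$(S+L)\cap F\in\mathcal S\quad\text{whenever this set is nonempty.}\tag{2}$$

**Lemma 5.** *Let $L$ be a free plane, and let $u$ be a wiring direction with $L\not\subset u^\perp$. There are $b\in\Lambda$ and $\omega\ne0$ such that $(F_u-b)\cap L=[0,\omega]$. This segment belongs to $\mathcal S$ and lies on the line $\ell=L\cap u^\perp$.*

PROOF. A line parallel to $\ell$ through a relative interior point of $F_u$ meets $F_u$ in a segment $[a,a']$ with $a\ne a'$. Let $A,A'$ be the smallest faces of $K$ containing $a,a'$, and let $\pi$ be the quotient map by $L$.

The map $\pi$ is injective on $A$. Otherwise $A\subset F_u$ would contain a segment parallel to $\ell$, and its relative interior point $a$ could not be an end of the chord.

By (2), $(A+L)\cap A'$ is a range, and it contains $a'$. Write $a'=\sum t_jb_j$ as a convex combination of its vertices $b_j\in\Lambda$. Choose $a_j\in A$ with $\pi a_j=\pi b_j$. Injectivity gives $a=\sum t_ja_j$, so $a_j\ne b_j$ for some $j$. For this $j$, the set $(b_j+L)\cap F_u$ is a nondegenerate segment parallel to $\ell$. It is a range by (2). Take $b$ to be one of its ends. □

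We call $[0,\omega]$ a *window* on $\ell$. By symmetry $[0,-\omega]$ is also a window. A gadget whose range lies in $L$ can be *restricted* to a window that it meets, using a constant number of extra wires: translate by $b$, intersect with $F_u$, and translate back.

Lemma 5 also gives an elimination rule:

(E) *A nonzero linear combination of two free vectors is free if it lies in some $u^\perp$ that does not contain both of them.*

By Gaussian elimination, the intersection of a free subspace with $u^\perp$ is free. So every intersection of hyperplanes $u^\perp$ is free. In particular, the dual basis of a basis of wiring directions consists of free vectors.

A *priced* gadget also carries a linear function $c$ on its flows. Its *price* at a point $\zeta$ of its range is

$$\psi(\zeta)=\min\{c(z):z\in G,\ \mathrm{out}(z)=\zeta\}.$$

This function is convex and piecewise linear. Adding gadgets takes the infimal convolution of their prices, and restricting a gadget restricts its price. We may add any linear function of $\zeta$ to a price. Auxiliary gadgets are given $c=0$.

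**Lemma 6.** *Suppose that a priced gadget of size $n$ has as its range a segment in $K$, and that its price has $r$ linear pieces. Then $N_X(n+1)\ge r$.*

PROOF. Join the forest under one root. This changes neither range nor price. For each breakpoint or endpoint $\zeta$, choose $y_\zeta$ such that $\langle\cdot,y_\zeta\rangle-\psi$ is maximized only at $\zeta$.

Let $c_0$ be a linear function minimized on $Z$ exactly at $G$. Place the pins so that $\sum_p\langle z_p,p\rangle=c(z)+Bc_0(z)$. For large $B$, all maximizing flows in Lemma 1 lie in $G$, for each of the finitely many $y_\zeta$. The profile then has gradient $\zeta$ at $y_\zeta$. □

### C. Spaces That Are Not Lean

**Lemma 7.** *If $X$ is not lean, some free plane has windows on four distinct lines.*

PROOF. Choose a basis of wiring directions. Suppose that the other directions have pairwise disjoint supports in this basis. Each of them, together with its support, satisfies one relation $\sum w_iu_i=0$, with all $w_i>0$ after sign changes. It thus spans a block. The unused basis vectors span lines. The unit ball is the convex hull of the balls of these complementary subspaces, so $X$ is lean, a contradiction.

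Hence two supports overlap. Some vector $e$ of the dual basis is then nonzero on three distinct wiring directions. Rescale them to $\hat u_1,\hat u_2,\hat u_3$ with $\langle e,\hat u_i\rangle=1$. We claim that some free $f$ takes three distinct values on them.

If the $\hat u_i$ are linearly dependent, they are distinct collinear points. Any free $f$ with $\langle f,\hat u_1-\hat u_2\rangle\ne0$ will do.

Otherwise, extend them to a basis by wiring directions, with dual basis $f_1,f_2,f_3,\dots$. Apply (E) with $\hat u_3,\hat u_2,\hat u_1,\hat u_3$ in turn. It shows that

$$e-f_3,\qquad e-f_2,\qquad (e-f_3)-(e-f_2)=f_2-f_3,\qquad f=e+(f_2-f_3)$$

are free. The values of $f$ are $1,2,0$, which proves the claim.

Let $L=\mathrm{span}(e,f)$. The hyperplanes $\hat u_i^\perp$ cut $L$ in the three distinct lines spanned by $f-\langle f,\hat u_i\rangle e$. Since $f$ is not a multiple of $e$, some direction of the original basis vanishes on $e$ but not on $f$. It gives the fourth line $\mathbb Re$. Now apply Lemma 5. □

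**Lemma 8.** *If $X$ is not lean, then $\Lambda$ has arbitrarily small nonzero elements, and $N_X(n)=2^{\Omega(n)}$ on trees of bounded degree.*

PROOF. Label the four lines $\ell_1,\dots,\ell_4$ in cyclic order. Choose coordinates in $L$ so that they are spanned by

$$(1,0),\quad(1,1),\quad(0,1),\quad(-1,\kappa),\qquad\kappa>0.$$

Put $\theta=\kappa/(1+\kappa)<1$.

*Projection.* Let $i,j,k$ be distinct, and let $\pi$ project onto $\ell_j$ along $\ell_k$. Given a gadget with range $[0,a]\subset\ell_i$, add a long segment of $\ell_k$. Then restrict to the window $W$ on $\ell_j$ that points toward $\pi a$. The new range is $[0,\pi a]\cap W$, and the price is carried over by $\pi$.

*Shrinking.* Project from $\ell_1$ onto $\ell_2$ along $\ell_4$, and then back along $\ell_3$. This maps $(s,0)$ to $(\theta s,\theta s)$ and then to $(\theta s,0)$. Starting with a window and repeating, we obtain ranges $[0,(s,0)]$ with arbitrarily small $s>0$. This proves the first claim.

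Fix such an $s$, small enough that the segments from $0$ to $(-s,\kappa s)$, $(0,\kappa s)$ and $(\theta s,\theta s)$ lie in windows and in $K$. Rescale the coordinates so that $s=1$. Then $(1,0)\in\Lambda$, and $I=\{(t,t):0\le t\le\theta\}$ is a range.

*Folding.* Take a gadget with range $I$ whose price $\psi(t)$ has $r$ pieces. Perform the following steps.

1. Add a linear function to make $\psi$ strictly decreasing.
2. Add a box $[0,A]\times[0,B]$ with $A\ge1$ and $B\ge\kappa$, obtained as a sum of windows. The range lies in the nonnegative quadrant. The price at $(\xi,\eta)\in[0,1]\times[0,\kappa]$ is
$$\min\{\psi(t):0\le t\le\min(\xi,\eta,\theta)\}=\psi(\min(\xi,\eta,\theta)).$$
3. Translate by $(-1,0)$, and restrict to the window containing $(-1,\kappa)$. The range becomes $\{\tau(-1,\kappa):0\le\tau\le1\}$, with price $\psi(\min(1-\tau,\kappa\tau))$.
4. Project onto $\ell_3$ along $\ell_1$, and then onto $\ell_2$ along $\ell_4$. This sends $\tau(-1,\kappa)$ to $(\theta\tau,\theta\tau)$, so the range is $I$ again.

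The function $\min(1-\tau,\kappa\tau)$ rises from $0$ to $\theta$ and then returns to $0$. The new price therefore has $r$ decreasing pieces followed by $r$ increasing pieces.

Every fold uses the same auxiliary gadgets. Starting from price zero, $j$ folds give $2^j$ pieces with $O(j)$ wires. Each restriction joins the current forest into one tree, and boundedly many trees are added between restrictions. So the degrees are bounded, and Lemma 6 completes the proof. □

### D. Blocks

Let $\delta_i$ be the unit vectors of $\mathbb R^{m+1}$, and let $\delta_{ij}=\delta_i-\delta_j$. In a block with $m\ge2$, the hyperplanes $u^\perp$ are $\{z_i=0\}$. Hence each $\delta_{ij}$ is free.

**Lemma 9.** *In a block with $m\ge2$, the group $\Gamma=\{t:t\delta_{ij}\in\Lambda\}$ does not depend on the pair $i\ne j$, and it contains every $w_k$.*

PROOF. Let $i,j,k$ be distinct and suppose $t\delta_{ij}\in\Lambda$. The free plane spanned by $\delta_{ij}$ and $\delta_{jk}$ has a window $[0,\omega]$ on $\mathbb R\delta_{ik}$, and $\omega\in\Lambda$. Choose an integer $q$ with $t\delta_{ik}+q\omega\in[0,\omega]$. Add a long segment of $\mathbb R\delta_{jk}$ to the point $t\delta_{ij}+q\omega$, and restrict to the window. The result is the point $t\delta_{ik}+q\omega$. Thus $t\delta_{ik}\in\Lambda$. Together with $\delta_{ji}=-\delta_{ij}$, this proves the first claim.

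Assume that $w_0$ is the largest weight. By (2), $K\cap\mathbb R\delta_{0j}$ is a range. Its ends are $\pm w_j\delta_{0j}$, so $w_j\in\Gamma$ for $j\ge1$.

Finally, take a vertex $z$ of $K$ with $z_0=w_0$. At most one of its coordinates is strictly between its bounds. After relabeling, $z_j=\pm w_j$ for $j\ge2$. Then $w_0\delta_{01}=z-\sum_{j\ge2}z_j\delta_{j1}\in\Lambda$. □

### E. The Theorems

PROOF OF THEOREM 2. The polytope $Z$ is defined by equations and $O(n)$ inequalities, so it has $2^{O(n)}$ vertices. With Lemmas 1 and 8 this proves part 3.

In an ℓ₁-sum, a profile is the sum of the profiles in the summands, so the numbers of pieces multiply. It remains to consider one block. By Lemma 2, the gradients are integer points of $K$ when $w$ is integral. In general there are at most $(2n+1)^{(m+1)^2}$ of them. This proves part 1 and the upper bound in part 2.

If $X$ is lean but not rational, some block has an irrational ratio $w_a/w_b$. Let $q$ be a large integer. Dirichlet's approximation theorem gives integers $\alpha,\beta=O(q)$ with

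$$0<\varepsilon=|\alpha w_a-\beta w_b|\le w_b/q.$$

Put $e=\delta_{01}$ and $\mu=\min(w_0,w_1)$. By Lemma 9, the point $\varepsilon e$ is the range of a gadget of size $O(q)$. Translate the range $K\cap\mathbb Re=[-\mu e,\mu e]$ by $(\varepsilon-2\mu)e$, intersect with $K$, and translate by $\mu e$. This gives the range $[0,\varepsilon e]$ with $O(q)$ wires.

Add $r=\lfloor\mu q/w_b\rfloor$ copies of this gadget, giving copy $j$ the price $jt$ at $te$. The sum has range $[0,r\varepsilon e]\subset K$ and size $O(q^2)$. Its price has slopes $1,\dots,r$. Lemma 6 gives $N_X(n)=\Omega(\sqrt n)$. □

PROOF OF THEOREM 1. Here $X$ is any finite-dimensional normed space.

*3 implies 2.* This follows from Lemma 3, since in an ℓ₁-sum the distance to a product of sets is the sum of the distances to the factors.

*2 implies 1.* By induction, $\phi_v$ differs by a constant from $\sum_i\mathrm{dist}(\cdot,\mathrm{reg}[i])$, and $\mathrm{reg}[v]=\arg\min h_v$. So DP places the root at a minimizer of $\phi_{\rm root}$, and every other node at a minimizer in (1).

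*1 implies 2.* Let $T$ be a smallest tree whose profile $h$ is not conical. Its proper subtrees have conical profiles, so DP assigns it the region $M=\arg\min h$. Since $h$ is 1-Lipschitz, there is a point $y$ with $h(y)-\min h<\mathrm{dist}(y,M)$.

Give a new root $k$ copies of $T$ and $k-1$ pins at $y$. DP puts the root at a minimizer of $k\,\mathrm{dist}(x,M)+(k-1)\|x-y\|$. Every such minimizer lies in $M$, because moving any other point to a nearest point of $M$ lowers the value. So every run costs at least $k\min h+(k-1)\,\mathrm{dist}(y,M)$. Placing the root at $y$ allows cost $k\,h(y)$, which is smaller for large $k$. This also proves the last sentence of the theorem.

*2 implies 3.* We first show that, for the sum $\phi$ of the profiles of any forest,

$$\partial\phi(0)\cap\operatorname{int}K\ne\emptyset\quad\Longrightarrow\quad 0\in\partial\phi(0).\tag{3}$$

Let $\zeta$ lie in the intersection, and join the forest under a root with profile $h$. By (1), $h(y)\ge\phi(0)+\langle\zeta,y\rangle$ and $h(0)\le\phi(0)$. Thus $\zeta\in\partial h(0)$. Suppose that $0\notin M=\arg\min h$, and let $x\in M$ be nearest to $0$. Since $h$ is conical,

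$$-\|x\|=h(x)-h(0)\ge\langle\zeta,x\rangle>-\|x\|,$$

a contradiction. Hence $0$ minimizes $h$, and therefore $\phi$. This proves (3).

For each exposed point $\zeta$ of $K$ there is a pin $p$ with $\partial h_p(0)=\{\zeta\}$. Applying (3) to forests of pins shows that the group generated by the exposed points meets $\operatorname{int}K$ only in $0$. This group is therefore discrete, and $K$ has finitely many exposed points. By Straszewicz's theorem, a compact convex set is the closed convex hull of its exposed points. So $X$ is polyhedral.

Now (3) says that every range meeting $\operatorname{int}K$ contains $0$. By the first claim of Lemma 8, $X$ is lean. Each of its blocks has conical profiles, as one sees by placing all pins in that block. So (3) holds in each block.

Consider a block with $m\ge2$. By (3), the group $\Gamma$ of Lemma 9 is discrete. After rescaling $w$, we have $\Gamma=\mathbb Z$, and all $w_i$ are positive integers.

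If $m\ge3$, then by (2)

$$\big(\delta_{02}+\mathrm{span}(\delta_{01},\delta_{23})\big)\cap K$$

is a range. It contains the interior point $(\tfrac12,\tfrac12,-\tfrac12,-\tfrac12,0,\dots,0)$ of $K$. It does not contain $0$, since $z_0+z_1=1$ on it. This contradicts (3).

Hence $m=2$. No $\delta_{ij}$ is interior to $K$, so $\min(w_i,w_j)=1$ for all $i\ne j$. Two weights therefore equal 1, and the third is a positive integer less than their sum. The block is $X(1,1,1)$. □
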